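# Support Recovery for Gaussian Chains: Four Dimensions Suffice and Three Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial methods for sparse phase retrieval recover a support from its set of pairwise differences. Their probabilistic guarantees assume independently placed scatterers. We ask what happens when the scatterers form a Gaussian chain, modeled as a fractional Brownian curve meeting about $n^{d\theta}$ pixels at resolution $1/n$ in $\mathbb{R}^d$. We prove that recovery with vanishing error is possible if and only if $\theta\le 1/2$, and give a nearly linear time algorithm covering this whole range. For $\theta<1/2$, the chain is the only compact set with its difference set, up to translation and reflection. In particular, a Brownian chain can be recovered exactly when $d\ge4$. In three dimensions every method succeeds with probability zero: outside a closed set of times of dimension less than one, a short arc of the chain can be deleted without changing the data.

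## I. Introduction

A diffraction experiment records the Fourier magnitudes of an object, or equivalently its autocorrelation. *Phase retrieval* asks for the object itself, and sparsity is a standard assumption for making this tractable. Many objects, such as polymers and filaments, are sparse because they are thin, not because they consist of isolated points. This paper studies support recovery for such objects.

### A. The combinatorial approach

If a nonnegative measure has compact support $V\subset\mathbb{R}^d$, then its autocorrelation has support
$$W=\operatorname{diff}(V):=\{v-v':v,v'\in V\}.$$

**Definition 1** (Combinatorial Problem). Given $W$, without multiplicities,
$$\text{find } U \text{ subject to } \operatorname{diff}(U)=W. \tag{1}$$

All the sets $\pm V+c$ solve (1), and we call them *equivalent* to $V$.

Jaganathan, Oymak and Hassibi [1] solved (1) for random subsets of $\{1,\dots,n\}$ of size $n^{1/2-\varepsilon}$. Novikov and White [2] gave a faster algorithm, MISTR, for $n^{d\theta}$ scatterers at independent Gaussian positions, where $d\ge2$ and $\theta<1/2$. Their theme is that additional dimensions make the problem easier.

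Suppose instead that the *steps* between consecutive scatterers are Gaussian, so that $V$ is a random curve. How many dimensions are then needed for $W$ to determine $V$?

### B. Related work for the combinatorial problem

Intersecting translates of $W$ goes back to Fienup, Crimmins and Holsztynski [3], who treated convex supports and certain finite ones. For general supports, such intersections give outer bounds [4]. Uniqueness for finite sets without repeated differences is studied in [5]. None of these results recovers a random curve. The algorithms of [1], [2] start from the gap between the first two scatterers in some direction, and a curve has no second point.

We know of no earlier study of (1) for random curves. The closest result in spirit is that of Pemantle, Peres, Pitman and Yor [6], who recover a Brownian trace from different data, the occupation measure of its radial projection. Our proofs rely on Talagrand's theorem on double points [7] and on Lawler's work on intersection exponents [8], [9].

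### C. Our contribution and organization

We show that the threshold for Gaussian chains is exactly $\theta=1/2$, and that recovery is possible at the threshold itself. A Brownian chain has $\theta=2/d$, and our results for it are as follows.

| Dimension | Result |
|---|---|
| $d\ge5$ | The chain can be recovered, and every compact solution of (1) is equivalent to it. |
| $d=4$ | The chain can be recovered. |
| $d=2,3$ | Almost all of the chain is hidden, and every method succeeds with probability zero. |

Section II presents the algorithm. Section III states the theorems and outlines their proofs, which are given in full in the appendix.

## II. Algorithm

### A. Notation and Setting

Throughout, $d\ge2$. We write $D(x,r)$ for a closed Euclidean ball and $h(x)$ for the first coordinate of $x$, which we call its *height*.

Let $\mathbb{Z}_n^d=(\frac1n\mathbb{Z})^d$, and tile space by congruent half-open cubic pixels centered on this grid. We write $[x]_n$ for the center of the pixel containing $x$. The pixelized support and its difference set are
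$$V_n=[V]_n,\qquad W_n=\operatorname{diff}(V_n).$$
Thus $W_n\to W$ in the Hausdorff distance, which we denote by $\operatorname{haus}$.

Connected supports have small ambiguities in every dimension. If all neighbors of a pixel $\ell$ lie in $V_n$, then adding $\ell$ creates no new difference, because $\ell-v=(\ell+e)-(v+e)$ for any neighbor $v+e\in V_n$ of $v$. We therefore measure error by
$$\Delta(U,V)=\min_{\pm,\,c}\ \operatorname{haus}(\pm U+c,\,V).$$

### B. The Peak Intersection Algorithm

The projection step of [2] uses the two highest points of $W$. We use its *local* maxima.

**Definition 2** (Peak). A point $p$ of a compact set $W'$ is a *$\rho$-peak* if $h(w)\le h(p)$ for all $w\in W'$ with $\|w-p\|_\infty<\rho$. It is a *peak* if it is a $\rho$-peak for some $\rho>0$.

Distances in the algorithm are taken in the maximum norm.

> **Algorithm 1** (Peak Intersection)
>
> **Input:** A finite set $W'$ and parameters $\rho,\eta>0$.
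>
> 1. *Projection step.* Find the set $P'$ of $\rho$-peaks of $W'$ and a highest point $w_0$ of $W'$.
> 2. *First intersection step.* Set $C'=\{p\in P':\operatorname{dist}(p-w_0,W')\le\eta\}$.
> 3. Let $w_1$ be a point of $C'$ farthest from $w_0$.
> 4. *Second intersection step.* Return $\{p\in C':\operatorname{dist}(p-w_1,W')\le\eta\}$.

### C. Projection and intersection steps

With exact data, no parameters are needed. Let $P$ be the set of all peaks of $W$, let $w_0$ be the highest one, and choose any $w_1\neq w_0$ in $P\cap(W+w_0)$. The output is
$$\overline{P\cap(W+w_0)\cap(W+w_1)}. \tag{2}$$
This is the triple intersection of [3], restricted to peaks. The restriction leaves only countably many candidates, yet these still contain a dense subset of a solution.

### D. Time complexity

If $|W'|=\kappa$, Algorithm 1 makes $O(\kappa)$ maximum or emptiness queries on axis-parallel boxes. With range trees it runs in $O(\kappa\log^d\kappa)$ time.

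## III. Theoretical Results

### A. Probabilistic Setting

Let $B$ be fractional Brownian motion in $\mathbb{R}^d$ with index $H\in(0,1)$. Its coordinates are independent centered Gaussian processes starting at $0$, whose increments have variance $|t-s|^{2H}$. The case $H=1/2$ is Brownian motion. We set
$$V=B[0,1],\qquad \theta=\frac1{dH}.$$
For $\theta\le1$, the box dimension of $V$ is $1/H$ [10]. Hence $|V_n|=n^{d\theta+o(1)}$, and $\theta$ is the sparsity parameter of [2].

An *estimator* is any Borel map from nonempty compact sets to nonempty compact sets. Its running time is unrestricted.

### B. Main Results

**Theorem 1.** *Let $\theta<1$.*

*(i) If $\theta\le1/2$, then almost surely the set (2) is equivalent to $V$. Moreover, there are deterministic $\rho_n,\eta_n$ such that the output $U_n$ of Algorithm 1 on $W_n$ satisfies $\Delta(U_n,V)\to0$ in probability.*

*(ii) If $\theta>1/2$, there is $p>0$ such that for all estimators $\Psi_n$ and all $\varepsilon_n\to0$,*
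$$\limsup_{n\to\infty}\mathbb{P}\big(\Delta(\Psi_n(W_n),V)\le\varepsilon_n\big)\le1-p. \tag{3}$$
*The same holds if the estimators are given $W$ in place of $W_n$.*

Let $T^+$ and $T^-$ be the sets of times of local maxima and local minima of $h(B_t)$ on $[0,1]$, with endpoints allowed. Put $M^\pm=B(T^\pm)$. Part (i) rests on the following lemma.

**Lemma 1.** *Let $\theta\le1/2$. Almost surely, $V$ has a unique highest point $a$ and a unique lowest point $b$, both $M^+$ and $M^-$ are dense in $V$, and:*

*(a) the set of peaks of $W$ is $M^+-M^-$, and each peak is a strict local maximum of $h$ on $W$;*

*(b) for $x,x'\in M^+$ and $y,y'\in M^-$, we have $(x-y)-(x'-y')\in W$ if and only if $x=x'$ or $y=y'$.*

Indeed, $w_0=a-b$, so the lemma gives
$$P\cap(W+w_0)=(M^+-b)\cup(a-M^-). \tag{4}$$
By (b), intersecting with $W+w_1$ leaves exactly the one of these two sets that contains $w_1$. Its closure is $V-b$ or $a-V$.

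Strictly below the threshold, (1) has no other solution.

**Theorem 2.** *If $\theta<1/2$, then almost surely every compact $U$ with $\operatorname{diff}(U)=W$ is equivalent to $V$.*

A *relation* among distinct times $t_1,\dots,t_m$ is a vector $\alpha\in\mathbb{Q}^m$ with $\sum\alpha_i=0$ and $\sum\alpha_iB_{t_i}=0$. We deduce Theorem 2 from the next lemma by a Ramsey argument. Similar dimension counts govern which finite patterns occur in Brownian traces [11].

**Lemma 2.** *Almost surely, for every finite set of times of which at most $q$ are irrational, the space of relations has dimension at most $\theta q$.*

We turn to the obstruction above the threshold. For an open interval $I$, let $V^I=B([0,1]\setminus I)$.

**Definition 3** (Hidden Time). A time $s\in(0,1)$ is *hidden* if
$$B_s-V\subseteq\operatorname{int}\operatorname{diff}(V^I)$$
for some open interval $I\ni s$. All other times in $[0,1]$ are *visible*.

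**Lemma 3.** *(a) If $s$ is hidden, then there are an open interval $I\ni s$ with rational endpoints, consisting of hidden times, and a ball $D\supseteq B(I)$, such that*
$$\operatorname{diff}(V^I\cup A)=W\quad\text{for every }A\subseteq D.$$
*Furthermore, $W_n=\operatorname{diff}([V^I]_n)$ for all large $n$.*

*(b) If $V$ almost surely has volume zero, then (3) holds, for either kind of data, with $p=\mathbb{P}(\text{some time is hidden})$.*

**Lemma 4.** *If $\theta>1/2$, then the time $1/4$ is hidden with positive probability.*

These two lemmas prove Theorem 1(ii). Lemma 4 uses a rare event, on which the chain coils tightly around one point. For Brownian motion, no rare event is needed.

To state this, let $\nu_L$ be the law of the trace of a Brownian motion in $\mathbb{R}^3$, started uniformly on the unit sphere and stopped at radius $L$. Let $A$ be the union of two independent samples from $\nu_L$, and put
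$$Z_L=\nu_L\{A':A\cap A'=\emptyset\},\qquad \xi(\lambda)=-\lim_{L\to\infty}\frac{\ln\mathbb{E}Z_L^\lambda}{\ln L}.$$
This is the intersection exponent usually written $\xi_3(2,\lambda)$. It is known that $\xi(1)=1$ [8] and that $\xi$ is strictly concave on $(0,\infty)$ [9]. Since $\xi\ge0$, it follows that $\xi(\lambda)>\lambda$ for $0<\lambda<1$.

**Theorem 3.** *Let $H=1/2$ and $d\in\{2,3\}$. Almost surely the visible times form a closed set of Hausdorff dimension at most*
$$1-\tfrac12\sup_{0<\lambda<1}\big(\xi(\lambda)-\lambda\big)<1.$$
*Consequently (3) holds with $p=1$, for either kind of data.*

The following heuristic shows why $d=3$ is delicate. To see a point at scale $r$, some translate of the chain must come within $r$ of it while avoiding the chain at larger scales. There are about $r^{-2}$ pieces of the chain to try, and each has two arms that must escape. One arm escapes with mean probability about $r^{\xi(1)}=r$, which suggests the borderline count $r^{-2}\cdot r^2=1$. Strict concavity breaks the tie: around a typical point, the escape probability is smaller than its mean by a power of $r$.

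### C. Variations on Theorems 1 and 2

The proof of Theorem 1(i) uses only that $W_n\to W$ almost surely. It therefore also covers chains of $k\to\infty$ beads $B_{j/k}$, and differences perturbed by uniformly vanishing errors.

For $\theta<1/2$, *every* solver of the pixelized problem is consistent. Suppose $\operatorname{diff}(U_n)=W_n$, and translate so that $0\in U_n$. The sets $U_n$ are then uniformly bounded, and each subsequential Hausdorff limit solves (1). By Theorem 2, $\Delta(U_n,V)\to0$ almost surely.

## IV. Conclusion

A sparse Gaussian chain can be recovered from its difference set exactly when $\theta\le1/2$. For a Brownian chain in physical space, any successful method must therefore use more of the autocorrelation than its support.

Our results are asymptotic, and we give no convergence rate for Algorithm 1. We also do not know whether Theorem 2 extends to $\theta=1/2$, or whether $p=1$ in (3) when $H\ne1/2$.

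## References

[1] K. Jaganathan, S. Oymak, and B. Hassibi, "Sparse phase retrieval: Uniqueness guarantees and recovery algorithms," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[2] A. Novikov and S. White, "Support recovery for sparse multidimensional phase retrieval," *IEEE Trans. Signal Process.*, vol. 69, 2021; arXiv:2011.00619.

[3] J. R. Fienup, T. R. Crimmins, and W. Holsztynski, "Reconstruction of the support of an object from the support of its autocorrelation," *J. Opt. Soc. Am.*, vol. 72, 1982.

[4] T. R. Crimmins, J. R. Fienup, and B. J. Thelen, "Improved bounds on object support from autocorrelation support and application to phase retrieval," *J. Opt. Soc. Am. A*, vol. 7, 1990.

[5] J. Ranieri, A. Chebira, Y. M. Lu, and M. Vetterli, "Phase retrieval for sparse signals: Uniqueness conditions," arXiv:1308.3058.

[6] R. Pemantle, Y. Peres, J. Pitman, and M. Yor, "Where did the Brownian particle go?" *Electron. J. Probab.*, vol. 6, 2001.

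[7] M. Talagrand, "Multiple points of trajectories of multiparameter fractional Brownian motion," *Probab. Theory Related Fields*, vol. 112, 1998.

[8] G. F. Lawler, "Intersections of random walks with random sets," *Israel J. Math.*, vol. 65, 1989; K. Burdzy and G. F. Lawler, "Non-intersection exponents for Brownian paths. Part I," *Probab. Theory Related Fields*, vol. 84, 1990.

[9] G. F. Lawler, "Strict concavity of the intersection exponent for Brownian motion in two and three dimensions," *Math. Phys. Electron. J.*, vol. 4, 1998.

[10] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. Cambridge Univ. Press, 1985.

[11] P. Kosenko, J. M. Medina, and A. Yavicoli, "Point configurations in Brownian traces," arXiv:2610.04000.

[12] L. D. Pitt, "Local times for Gaussian vector fields," *Indiana Univ. Math. J.*, vol. 27, 1978.

[13] P. Erdős and R. Rado, "A combinatorial theorem," *J. London Math. Soc.*, vol. 25, 1950.

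[14] D. Geman, J. Horowitz, and J. Rosen, "A local time analysis of intersections of Brownian paths in the plane," *Ann. Probab.*, vol. 12, 1984.

[15] D. Wu and Y. Xiao, "Regularity of intersection local times of fractional Brownian motions," *J. Theoret. Probab.*, vol. 23, 2010.

[16] D. Khoshnevisan, *Multiparameter Processes*. Springer, 2002.

## Appendix: Proofs

### I. Known results and a shift lemma

A *rational interval* is one with rational endpoints, and *null* means of Lebesgue measure zero. Besides the stated properties of $\xi$, we use the following facts.

**(F1)** Almost surely $B$ is Hölder continuous of every order below $H$, and $h(B_t)$ is monotone on no interval [10]. In particular, $V$ is null if $\theta<1$. By Lévy's theorem, it is also null for planar Brownian motion.

**(F2)** (Cameron–Martin.) If $\psi:[0,1]\to\mathbb{R}^d$ is smooth and $\psi(0)=0$, then $B$ and $B+\psi$ have equivalent laws. The events to which we apply this are invariant under translation of the whole path, so we may drop the condition $\psi(0)=0$.

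**(F3)** ([12, Lemma 7.1].) There is $c>0$, depending only on $H$, such that with $t_0=0$,
$$\operatorname{Var}\big(h(B_t)\mid B_{t_1},\dots,B_{t_m}\big)\ge c\min_{0\le j\le m}|t-t_j|^{2H}.$$

**(F4)** ([7].) If $dH\ge2$, then $B$ is almost surely injective. For $H=1/2$ this is due to Dvoretzky, Erdős and Kakutani.

**(F5)** ([13].) Every function of pairs $i<j$ of positive integers, restricted to the pairs from a suitable infinite set, is either constant or an injective function of $i$, of $j$, or of $(i,j)$.

**Lemma 5.** *Let $I_1,\dots,I_m\subseteq[0,1]$ be disjoint compact intervals, possibly single points. Let each $J_i$ be one of three sets: $I_i$ itself, the maximizers of $h(B_t)$ on $I_i$, or the minimizers. Let $(\alpha_{li})$ be an $R\times m$ matrix of rank $R$ with zero row sums, and put*
$$S=\Big\{\Big(\sum_i\alpha_{li}B_{t_i}\Big)_{l\le R}:t_i\in J_i\Big\}\subset\mathbb{R}^{dR}.$$
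*Then $\mathbb{P}(0\in S)=0$ if and only if $S$ is almost surely null.*

*Proof.* Add to $B$ a smooth function that is constant on each $I_i$. This leaves every $J_i$ unchanged and translates $S$. By the rank assumption, every translation arises in this way. So by (F2), $\mathbb{P}(y\in S)$ vanishes either for all $y$ or for none. Its integral over $y$ is the expected volume of $S$. ∎

### II. Proof of Lemma 1

By (F4) and Lemma 5, $B(I)-B(J)$ is almost surely null for disjoint compact intervals $I,J$. Countably many such sets cover $W\setminus\{0\}$, so $W$ is null.

The difference between the maximal heights on two disjoint compact intervals takes some value with probability zero. By the shift used in Lemma 5, it takes the value $0$ with probability zero. The same holds for minima. Hence, almost surely, the extrema on every compact rational interval are attained once, and all local extrema are strict. By (F1), $T^+$ and $T^-$ are disjoint and dense.

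Let $T=T^+\cup T^-$. We claim that almost surely, for every finitely supported integer-valued signed measure $\sigma$ on $T$ of total mass zero and all $u,v\in[0,1]$,
$$\int B_t\,d\sigma(t)=B_u-B_v\quad\Longrightarrow\quad\sigma=\delta_u-\delta_v. \tag{5}$$

Suppose this fails. Write $\sigma-\delta_u+\delta_v=\sum\alpha_i\delta_{t_i}$, with distinct $t_i$ and nonzero $\alpha_i$. Choose disjoint compact rational intervals $I_i\ni t_i$ so small that each $t_i\in T$ is the unique maximizer or minimizer on $I_i$. Take $J_i=\{t_i\}$ for these times, and $J_i=I_i$ for the others. Then $0\in S$, in the notation of Lemma 5 with $R=1$.

At most two of the $J_i$ are intervals: one with coefficient $-1$ and one with coefficient $1$. For any fixed choice of intervals, types and coefficients of this kind, $S$ almost surely lies in a translate of $W$ and is therefore null. There are countably many choices, so Lemma 5 proves the claim.

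For (a), let $B_s-B_t$ be a peak. Varying $s$ and $t$ separately shows that $s\in T^+$ and $t\in T^-$. Conversely, let $s\in T^+$ and $t\in T^-$. By (5), $(s,t)$ is the only pair of times producing $B_s-B_t$. By compactness, all nearby points of $W$ come from pairs near $(s,t)$. Apart from $B_s-B_t$ itself, they are therefore strictly lower.

For (b), the "if" direction is immediate. If $x\ne x'$ and $y\ne y'$, the four corresponding times are distinct. A measure with four atoms cannot equal $\delta_u-\delta_v$, so (5) gives the converse. ∎

### III. Proof of Theorem 1(i)

The statement about (2) was proved after Lemma 1. For the pixelized statement, fix $\varepsilon>0$ and a path satisfying Lemma 1. Choose finite sets $F^\pm\subset M^\pm$ that are $\varepsilon/2$-dense in $V$, with $a\in F^+$, $b\in F^-$ and $|F^+|\ge2$. Put
$$F=(F^+-b)\cup(a-F^-).$$
Let $\rho$ be so small that each $p\in F$ is the unique highest point of $W$ within distance $3\rho$ of $p$.

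The set $P_\rho$ of $\rho$-peaks of $W$ is finite. Indeed, a limit of distinct $\rho$-peaks would be a $\rho$-peak with the same height as all but finitely many of them, contradicting strictness. Let $\eta$ be smaller than every nonzero value of $\operatorname{dist}(p-p',W)$ with $p,p'\in P_\rho$.

Run Algorithm 1 on $W_n$ and let $n\to\infty$. Every limit point of $\rho$-peaks of $W_n$ is a $\rho$-peak of $W$. So a nearest-point map $\pi:P'\to P_\rho$ moves points by $o(1)$, uniformly. For large $n$ we have:

- $\pi(w_0)=a-b$.
- $F\subseteq\pi(P')$. Indeed, for $p\in F$, a highest point of $W_n$ within distance $2\rho$ of $p$ tends to $p$, and so is eventually a $\rho$-peak.
- For $p,p'\in P'$, the test $\operatorname{dist}(p-p',W_n)\le\eta$ holds exactly when $\pi(p)-\pi(p')\in W$.

Thus $\pi(C')$ contains $F$ and lies in the set (4). Since $|F|\ge2$, eventually $\pi(w_1)\neq a-b$. By Lemma 1(b), either
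$$F^+-b\subseteq\pi(U_n)\subseteq M^+-b\qquad\text{or}\qquad a-F^-\subseteq\pi(U_n)\subseteq a-M^-.$$
In both cases $\Delta(U_n,V)\le\varepsilon$ for large $n$. Fatou's lemma, with $\rho$ and $\eta$ running through reciprocals of integers, now gives
$$\limsup_{\rho\to0}\ \limsup_{\eta\to0}\ \limsup_{n\to\infty}\ \mathbb{P}\big(\Delta(U_n,V)>\varepsilon\big)=0.$$
A diagonal choice of $\rho_n,\eta_n$ completes the proof. ∎

### IV. Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Suppose there are $R>\theta q$ independent relations. Enclose the times in disjoint compact rational intervals $I_i$, using single points for the rational times, and take $J_i=I_i$. The set $S$ of Lemma 5 then contains $0$. By (F1), it has Hausdorff dimension at most $q/H<dR$, so it is null. There are countably many choices of intervals and rational matrices, and Lemma 5 excludes each of them. ∎

*Proof of Theorem 2.* Fix an injective path satisfying Lemma 2. A *copy* is the image of $V$ under a map $x\mapsto\pm x+c$.

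**Step 1: few points have differences in a small subspace.** Let $E\subset\mathbb{R}^d$ be a $\mathbb{Q}$-subspace of dimension $r$. We claim that at most $r/(1/2-\theta)$ points $x\in V$ admit $y\in V\setminus\{x\}$ with $x-y\in E$.

Any finite set of such points can be enlarged to a set of $q$ points of $V$ that occupy at most $q/2$ cosets of $E$. The rational coefficient vectors summing to zero on each coset form a space of dimension at least $q/2$. The corresponding linear combinations lie in $E$, so there are at least $q/2-r$ independent relations. Lemma 2 gives $q/2-r\le\theta q$, as claimed.

**Step 2: copies under distinct maps have finite intersection.** It suffices to treat $V\cap(V+c)$ with $c\ne0$, and $V\cap(c-V)$. The first is finite by Step 1. If the second were infinite, then for every $m$ there would be $m$ disjoint pairs of points with sum $c$. These give $m-1$ independent relations among $2m$ times. Hence $m-1\le2\theta m$, which fails for large $m$.

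**Step 3: if $X,Y$ are infinite and $X-Y\subseteq W$, then some copy contains infinitely many points of each.** Choose points $x_i\in X$ and $y_j\in Y$, all distinct. For $i<j$, write
$$x_i-y_j=a_{ij}-b_{ij},\qquad a_{ij},b_{ij}\in V,\quad a_{ij}\ne b_{ij}.$$
Apply (F5) to $a_{ij}$ and then to $b_{ij}$, and restrict to the resulting infinite index set.

The differences arising from $m$ indices span a $\mathbb{Q}$-space of dimension at most $2m$. By Step 1, they involve only $O(m)$ points of $V$. So neither function is injective in $(i,j)$. Since $x_i-y_j$ varies with each index, one function depends only on $i$ and the other only on $j$.

If $x_i-y_j=a_i-b_j$, then $x_i-a_i=y_j-b_j$ for all $i<j$. These vectors thus share one value $c$, and the copy $V+c$ works. If $x_i-y_j=a_j-b_i$, then likewise $x_i+b_i=y_j+a_j=c$, and $c-V$ works.

**Step 4: $U$ lies in one copy, up to finitely many points.** The set $U$ is infinite. By Step 3 with $X=Y=U$, we may replace $U$ by an equivalent set so that $U\cap V$ is infinite. Suppose $F=U\setminus V$ were infinite. Step 3 would give a copy meeting both $U\cap V$ and $F$ in infinite sets. By Step 2, this copy would be $V$, which is absurd. So $F$ is finite.

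**Step 5: $V\subseteq U$.** For distinct rational $s,t$, the vector $B_s-B_t$ has only one representation as a difference of points of $V$. Indeed, a second would give a nonzero relation with at most two irrational times, and $1>2\theta$.

Hence, if $s$ is rational and $B_s\notin U$, infinitely many points of the copy $B_s-V$ lie in
$$(F-V)\cup(V-F)\cup(F-F).$$
As $F$ is finite and $B_s\notin F$, this contradicts Step 2. So $U$ contains $B_s$ for all rational $s$. Since $U$ is closed, $V\subseteq U$.

**Step 6: $F$ is empty.** Suppose $f\in F$. By Step 5, $f-V\subseteq W$. Choose rational times $t_1,t_2,\dots$ and representations
$$f=B_{t_i}+B_{u_i}-B_{v_i},$$
with each $t_i$ different from all earlier $t_j,u_j,v_j$. Since $f\notin V$, we have $v_i\ne t_i$. So $\sigma_i=\delta_{t_i}+\delta_{u_i}-\delta_{v_i}$ has positive mass at $t_i$, where all earlier $\sigma_j$ vanish. The $\sigma_i$ are thus linearly independent.

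The differences $\sigma_i-\sigma_1$ for $2\le i\le m$ are then $m-1$ independent relations with at most $2m$ irrational times. For large $m$, this contradicts Lemma 2. ∎

### V. Proof of Lemma 3

(a) Choose $r>0$ so that the $3r$-neighborhood of the compact set $B_s-V$ lies in $\operatorname{diff}(V^I)$. Shrinking $I$ preserves this. So we may take $I\subset(0,1)$ rational, with $B(I)\subseteq D:=D(B_s,r)$. Every time in $I$ is then hidden.

Since $0\in B_s-V$, the neighborhood contains $D-(V\cup D)$. Therefore $\operatorname{diff}(V^I\cup D)=\operatorname{diff}(V^I)$. All sets between $V^I$ and $V^I\cup D$, including $V$, thus have the same difference set.

Now let $x\in B(I)$ and $y\in V$, and suppose $\sqrt d/n<r$. The grid vector $w=[x]_n-[y]_n$ lies within $2r$ of $B_s-V$, so $w=x'-y'$ for some $x',y'\in V^I$. Rounding commutes with grid translations, so $[x']_n-[y']_n=w$. Hence $W_n=\operatorname{diff}([V^I]_n)$.

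(b) Let $S_n$ be the event in (3). For an open rational interval $I\subset(0,1)$, let $E_I$ be the event that $W=\operatorname{diff}(V^I)$ and that $W_n=\operatorname{diff}([V^I]_n)$ for all large $n$. By (a), these countably many events cover the event that some time is hidden. It therefore suffices to show that $\mathbb{P}(E_I\cap S_n)\to0$ for each $I$.

Let $\mathcal{G}$ be the $\sigma$-field generated by the path outside $I$, and let $t$ be the midpoint of $I$. By (F3), the conditional density of $B_t$ given $\mathcal G$ is bounded by a constant $C$.

Let $A_n^\pm$ be the translates of $\pm\Psi_n(\operatorname{diff}([V^I]_n))$ whose axis-parallel bounding boxes have the same center as that of $V^I$. These sets are $\mathcal{G}$-measurable. On $E_I$, the sets $V^I\subseteq V$ have equal widths, and hence the same bounding box.

So on $E_I\cap S_n$, outside an event of probability $o(1)$, one of the sets $A_n^\pm$ is within Hausdorff distance $\delta_n=(1+\sqrt d)\varepsilon_n$ of $V$. Its closed $\delta_n$-neighborhood then contains $B_t$ and lies inside $V+D(0,2\delta_n)$. For every $\gamma>0$, it follows that
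$$\mathbb{P}(E_I\cap S_n)\le o(1)+2C\gamma+\mathbb{P}\big(\operatorname{vol}(V+D(0,2\delta_n))>\gamma\big).$$
The last term tends to zero because $V$ is compact and null, and $\gamma$ is arbitrary. For exact data, use $\Psi_n(\operatorname{diff}(V^I))$ instead. ∎

### VI. Proof of Lemma 4

We need a standard consequence of the continuity of intersection local times. We include the classical Fourier argument, in the manner of [14]. The version for two independent paths is in [15].

**Lemma 6.** *If $\theta>1/2$, then $B[1,2]-B[3,4]$ almost surely has nonempty interior.*

*Proof.* Let $\mu$ be the image of Lebesgue measure on $[1,2]\times[3,4]$ under $(s,t)\mapsto B_s-B_t$. It suffices to show that $\mu$ has a continuous density. We have
$$\mathbb{E}\prod_{i=1}^m\hat\mu(\omega_i)=\int\exp\Big(-\tfrac12\operatorname{Var}\sum_i\langle\omega_i,B_{s_i}-B_{t_i}\rangle\Big)\,ds\,dt .$$

Fix the orderings of the $s_i$ and of the $t_i$. These times and $5/2$ bound $2m$ consecutive intervals. Expand the sum in the increments over these intervals. Up to sign, the coefficients to the left of $5/2$ are the partial sums $u_1,\dots,u_m$ of the $\omega_i$ in one order. Those to the right are the partial sums $v_1,\dots,v_m$ in another order.

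By (F3), the correlation matrix of these increments has determinant at least $c^{2m}$ in each coordinate. Its least eigenvalue is therefore at least some $c_m>0$. Integrating over the lengths of the intervals bounds the contribution of the fixed orderings by
$$C_m\prod_i(1+|u_i|)^{-1/H}(1+|v_i|)^{-1/H}.$$

Fix $0<\gamma<\min(1,1/H-d/2)$. We have $\prod(1+|\omega_i|)\le\prod(1+|u_i|)(1+|v_i|)$, and the maps $\omega\mapsto u$ and $\omega\mapsto v$ preserve volume. By Cauchy–Schwarz,
$$\int\prod_i(1+|\omega_i|)^\gamma\ \mathbb{E}\prod_i\hat\mu(\omega_i)\,d\omega\le C_m'\Big(\int_{\mathbb{R}^d}(1+|u|)^{2\gamma-2/H}du\Big)^m<\infty .$$

Let $f_\epsilon$ be the Gaussian mollifications of $\mu$. For even $m$, Fourier inversion gives, uniformly in $\epsilon$,
$$\mathbb{E}f_\epsilon(x)^m\le C_m'',\qquad \mathbb{E}|f_\epsilon(x)-f_\epsilon(y)|^m\le C_m''|x-y|^{\gamma m}.$$
By Kolmogorov's criterion with $m$ large, a Hölder norm of $f_\epsilon$ on any fixed ball has bounded expectation. Fatou's lemma and the Arzelà–Ascoli theorem almost surely give a subsequence converging uniformly on that ball. Its limit is a continuous density for $\mu$ there. ∎

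*Proof of Lemma 4.* By Lemma 6, there are $K\ge1\ge r>0$ such that the following event has probability at least $1/2$: the arcs $B[1,2]$ and $B[3,4]$ have diameter at most $K$, and their difference contains a closed ball of radius $2r$. Cover $D(0,6K)$ by $N$ open balls of radius $r$, with centers $y_i\in D(0,6K)$.

Place $2N$ disjoint copies of $[1,4]$, scaled by a common factor $\ell$, inside $(1/2,1)$. Measure space in units of $\ell^H$. By self-similarity and stationarity of increments, the expected number of copies on which the above event occurs is at least $N$. So there are $N$ fixed pairs of intervals $(I_i,J_i)$ on all of which it occurs with positive probability. We work on this event.

Write the center of the $i$-th ball of radius $2r$ as $x_i-x_i'$, with $x_i\in B(I_i)$ and $x_i'\in B(J_i)$. Translate these two arcs by $y_i/2-x_i$ and $-y_i/2-x_i'$, respectively. The translated arcs lie in $D(0,4K)$, and their difference contains $D(y_i,2r)$. Extend all the translated arcs to a continuous path $g:[0,1]\to D(0,4K)$ with $g(1/4)=0$.

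The function $g-B$ is continuous, and constant on each $I_i$ and $J_i$. The space of such functions has a countable, uniformly dense subset of smooth functions. Choose $\psi$ from this subset within $r/2$ of $g-B$, and put $B'=B+\psi$. Then $B'(I_i)-B'(J_i)\supseteq D(y_i,r)$ for each $i$, and so
$$B'_{1/4}-B'[0,1]\subseteq D(0,6K)\subseteq\operatorname{int}\operatorname{diff}\big(B'[1/2,1]\big).$$
Thus $1/4$ is hidden for $B+\psi$. By countability, one deterministic $\psi$ achieves this with positive probability, and (F2) finishes the proof. ∎

### VII. Proof of Theorem 3

Intersection exponents describe whether paths meet. We need intersections that survive every small translation, and the next lemma shows that all of them do.

**Lemma 7.** *Let $X,Y$ be independent Brownian motions in $\mathbb{R}^3$.*

*(a) If $X_0=Y_0=0$, then almost surely $0\in\operatorname{int}(X[0,\eta]-Y[0,\eta])$ for every $\eta>0$.*

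*(b) For any starting points, almost surely the following holds. Whenever $X_s=Y_t$, with $s,t$ interior to compact intervals $I,J$, we have $0\in\operatorname{int}(X(I)-Y(J))$.*

*Proof.* (a) By Lemma 6, the set $(X[1,2]-X_1)-(Y[1,2]-Y_1)$ has nonempty interior. It is independent of the Gaussian vector $X_1-Y_1$. So the event in (a) has positive probability for $\eta=2$. By scaling, its probability does not depend on $\eta$. The events decrease as $\eta\downarrow0$, and Blumenthal's zero-one law applies.

(b) It suffices to fix rational $I,J$. Let $N$ be the event $0\notin\operatorname{int}(X(I)-Y(J))$. Let $\mathcal{X}_s,\mathcal{Y}_t$ be the natural filtrations, and for rational $s,t$ put
$$G_{s,t}=\mathbb{P}(N\mid\mathcal{X}_s\vee\mathcal{Y}_t).$$
Suppose $[s,s+\eta]\subseteq I$ and $[t,t+\eta]\subseteq J$. By the Markov property and (a), $G_{s,t}\le f_\eta(X_s-Y_t)$ for a deterministic function with $f_\eta(x)\to0$ as $x\to0$. So $\inf G_{s,t}=0$ whenever the paths meet at interior times.

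It remains to show that $\inf G_{s,t}>0$ almost surely on $N$. We treat one parameter at a time, as in the proof of Cairoli's inequality [16]. Let $\zeta\ge0$ be bounded and let $(\mathcal{F}_s)$ be a filtration indexed by rationals. Optional stopping on finite index sets gives
$$\mathbb{E}\Big[\zeta;\ \inf_s\mathbb{E}[\zeta\mid\mathcal{F}_s]<\epsilon\Big]\le\epsilon .$$
Hence $\inf_s\mathbb{E}[\zeta\mid\mathcal{F}_s]>0$ almost surely on $\{\zeta>0\}$.

Applied to $1_N$, this shows that $\zeta:=\inf_s\mathbb{P}(N\mid\mathcal{X}_s\vee\mathcal{Y}_\infty)$ is positive almost surely on $N$. By independence of $X$ and $Y$,
$$G_{s,t}=\mathbb{E}\big[\mathbb{P}(N\mid\mathcal{X}_s\vee\mathcal{Y}_\infty)\,\big|\,\mathcal{X}_\infty\vee\mathcal{Y}_t\big]\ge\mathbb{E}[\zeta\mid\mathcal{X}_\infty\vee\mathcal{Y}_t].$$
A second application, now to $\zeta$, completes the proof. ∎

*Proof of Theorem 3.* The visible set is closed by Lemma 3(a), and the last assertion follows from the dimension bound and Lemma 3(b). A coordinate projection is an open linear map, so a time hidden for a path in $\mathbb{R}^3$ is hidden for its planar projection. We may therefore assume $d=3$.

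Fix $\lambda\in(0,1)$ and $0<\varepsilon<\min(\lambda,1/4)$, and write $\xi=\xi(\lambda)$.

**Step 1: localization.** For $s\in(0,1)$, put
$$O_s=\bigcup_{I\ni s}\operatorname{int}\operatorname{diff}(V^I).$$
This is a directed union of open sets. By compactness, if $s$ is visible, then $B_s-B_t\notin O_s$ for some $t$.

Apply Lemma 7(a) at the midpoint of each rational interval $J$. It gives $0\in\operatorname{int}\operatorname{diff}(B(J))$ for all such $J$, almost surely. Hence $0\in O_s$ for every $s$, and so $t\ne s$.

Let $\mathcal{V}_\eta$ be the set of $s\in[2\eta,1-2\eta]$ such that $B_s-B_t\notin O_s$ for some
$$t\in[2\eta,1-2\eta]\cup\{0,1\}\quad\text{with}\quad|s-t|\ge3\eta.$$
Countably many of these sets cover the visible times in $(0,1)$. We fix $\eta$ and bound the dimension of $\mathcal{V}_\eta$.

**Step 2: one scale.** For a compact set $A$, define
$$q_\delta(A)=\nu_L\{A':D(0,\delta)\not\subseteq A-A'\}.$$
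Two independent paths sampled as in $\nu_L$ almost surely miss each other's starting points and have different exit points. So they can meet only at interior times. If $A$ is the union of two independent samples, Lemma 7(b) therefore gives $q_\delta(A)\downarrow Z_L$ almost surely as $\delta\downarrow0$.

By the definition of $\xi$ and bounded convergence, we can choose $L$ large and then $\delta\in(0,1)$ small so that
$$6^3\,\mathbb{E}\,q_\delta(A)^\lambda\le(2L)^{-(\xi-\varepsilon)}. \tag{6}$$

**Step 3: many scales.** Let $M$ be a large power of $2$. Put $r_j=(2L)^jM^{-1/2+\varepsilon}$, and let $m$ be the largest integer with $r_m\le M^{-\varepsilon}$. Then
$$(2L)^m\ge M^{1/2-2\varepsilon}/(2L). \tag{7}$$

For a Brownian motion $Y$ from $0$, let $Y^j$ be its trace between its first visits to radii $r_j$ and $Lr_j$. Note that $Lr_{j-1}=r_j/2$. By the Poisson kernel formula, from any point at radius $r_j/2$, the hitting distribution at radius $r_j$ has density at most $6$ relative to the uniform law. The strong Markov property gives
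$$\operatorname{Law}\big((Y^j/r_j)_{0\le j<m}\big)\le6^m\,\nu_L^{\otimes m}. \tag{8}$$

**Step 4: counting bad times.** The *grid times* are the multiples of $1/M$ in $[\eta,1-\eta]$, together with $0$ and $1$. An interior grid time $\sigma$ has two *arms*, $u\mapsto B_{\sigma\pm u}-B_\sigma$ for $0\le u\le\eta$. Each endpoint has one arm. Continue every arm beyond time $\eta$ with its own independent Brownian increments. If $|\sigma-\tau|\ge2\eta$, then the arms at $\sigma$ and $\tau$ are independent Brownian motions.

Fix an interior grid time $\sigma$. Let $A^j$ be the union of the $j$-th traces of its two arms. An arm $Y$ is *blocked* at $\sigma$ if
$$D(0,\delta r_j)\subseteq A^j-Y^j\quad\text{for some }j<m.$$
Call $\sigma$ *bad* if some grid time $\tau$ with $|\sigma-\tau|\ge2\eta$ has no arm blocked at $\sigma$.

Condition on the arms at $\sigma$. By (8), each arm at such a $\tau$ is unblocked with probability at most
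$$Q=6^m\prod_{j<m}q_\delta(A^j/r_j).$$
There are at most $M$ interior choices of $\tau$, each with two independent arms, and there are two endpoints. So the conditional probability that $\sigma$ is bad is at most
$$\min(1,MQ^2)+2\min(1,Q)\le3M^{\lambda/2}Q^\lambda .$$

Now apply (8) to both arms at $\sigma$, followed by (6) and (7):
$$\mathbb{E}Q^\lambda\le\big(6^3\,\mathbb{E}\,q_\delta(A)^\lambda\big)^m=O\big(M^{-(1/2-2\varepsilon)(\xi-\varepsilon)}\big).$$
The expected number of bad times is therefore $O(M^\beta)$, where
$$\beta=1+\lambda/2-(1/2-2\varepsilon)(\xi-\varepsilon).$$
By Markov's inequality and Borel–Cantelli, almost surely there are at most $M^{\beta+\varepsilon}$ bad times for all large $M$.

**Step 5: covering the visible times.** Almost surely, two further properties hold for all large $M$. By (F1),
$$|B_u-B_v|<\delta r_0/2\quad\text{whenever }|u-v|\le1/M. \tag{9}$$
Also, every arm reaches radius $M^{-\varepsilon}$ before time $\eta$. This is because the oscillation of $B$ on intervals of length $\eta$ has a positive minimum.

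Let $s\in\mathcal{V}_\eta$, with $t$ as in Step 1. Let $\sigma,\tau$ be grid times nearest to $s,t$. For large $M$, the time $\sigma$ is interior and $|\sigma-\tau|\ge2\eta$. We claim that $\sigma$ is bad.

Otherwise, an arm at $\tau$ is blocked at some scale $j$. Let $S,S'\subset[0,1]$ be the compact sets of times used by the corresponding traces at $\sigma$ and $\tau$. Then
$$D(B_\sigma-B_\tau,\ \delta r_0)\subseteq B(S)-B(S').$$
By (9), $B_s-B_t$ is interior to this ball. Again by (9), neither arm at $\sigma$ reaches radius $r_0$ within time $1/M$, so $s\notin S$. Since $S'\subseteq[\tau-\eta,\tau+\eta]$, we also have $s\notin S'$. Some open interval about $s$ thus misses $S\cup S'$. This gives $B_s-B_t\in O_s$, a contradiction.

So for all large $M$, the set $\mathcal{V}_\eta$ is covered by at most $M^{\beta+\varepsilon}$ intervals of length $2/M$. Its Hausdorff dimension is at most $\beta+\varepsilon$. Letting $\varepsilon\to0$ gives the bound $1-(\xi(\lambda)-\lambda)/2$. Taking the infimum over rational $\lambda\in(0,1)$ completes the proof. ∎
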